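\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{invariant}{Invariant}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\vis}{\mathrm{vis}}
\newcommand{\hit}{\mathrm{hit}}

\newtcolorbox[auto counter, number within=section]{algbox}[2][]{%
    title=Algorithm~\thetcbcounter: {#2}, #1}

\title{An almost-linear incremental independence oracle\\ for unions of $k$ forests, for every $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy algorithms access a matroid through an incremental independence oracle, which tests whether an element can be added to the current independent set and adds it on request. For the graphic matroid this oracle is union--find. We give such an oracle for the matroid whose independent sets are the unions of $k$ forests, for arbitrary $k$. A test takes constant time, and $m$ edge insertions take $m^{1+o(1)}$ expected time in total, where the bound does not depend on $k$. The answers are always correct. The same holds for all $(k,\ell)$-count matroids with $1\le\ell\le k$.

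As a consequence, in a multigraph with $m$ edges (parallel edges counted separately) we find a maximum-weight union of $k$ forests, or a minimum-weight union of $k$ edge-disjoint spanning trees, in $m^{1+o(1)}$ expected time. The output is the edge set of the union; we do not split it into forests. The previous bounds for these weighted problems were quadratic in the number of vertices, even for constant $k$.

The main new tool is a separator theorem. In a union of $k$ forests on $n$ vertices, one can find $\tilde O(\delta n)$ vertices whose deletion leaves every vertex set $X$ with at most $(1-\delta)k|X|$ edges. We find them in almost-linear expected time, by embedding into the graph a random walk that rarely revisits a vertex.
\end{abstract}

\section{Introduction}
The running time of a matroid algorithm depends both on how many independence queries it asks and on how fast they can be answered. For monotone submodular maximization, a nearly linear number of queries is now known to suffice~\cite{Ter26}. Answering the queries is a separate problem for each class of matroids. Ene and Nguyen~\cite{EN19} treated partition and graphic matroids. Henzinger, Liu, Vondr\'ak and Zheng~\cite{HLVZ23} added laminar and transversal matroids. They also showed that the continuous greedy phase of their algorithm needs only an \emph{incremental independence oracle}. This is a data structure that holds an independent set $I$ and has two operations: \textsc{Test}$(e)$ decides whether $I+e$ is independent, and \textsc{Insert}$(e)$ adds an element that passes the test. The same two operations implement the greedy algorithm for a maximum-weight basis.

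We study this oracle for the $k$-fold union of the graphic matroid, in which an edge set is independent if it can be partitioned into $k$ forests. This matroid describes arboricity and packings of spanning trees. For $k=1$ the oracle is union--find. For larger $k$, the classical algorithm of Roskind and Tarjan~\cite{RT85} searches for an augmenting path at each insertion, and finds a maximum-weight basis of a graph with $n$ vertices and $m$ edges in time $O(m\log m+k^2n^2)$. De\'ak and Madarasi~\cite{DM25} recently obtained $O(n^2+m)$ time, after sorting, for all count matroids with fixed parameters.

Faster algorithms are known when the graph is given in advance and there are no weights. Following Gabow and Westermann~\cite{GW92}, a largest union of $k$ forests can be found in time $\tilde O(m+(kn)^{3/2})$~\cite{BMNT23,Qua24}. Arkhipov and Kolmogorov~\cite{AK24} achieve $\mathrm{poly}(k)\cdot m^{1+o(1)}$. For fixed parameters, independence of a given graph in a count matroid can be decided in almost-linear time~\cite{DM26}. For arboricity there are algorithms with running times $\tilde O(m^{3/2})$~\cite{Gab98} and $\sqrt n\cdot m^{1+o(1)}$~\cite{CFL25}, the latter also allowing capacities. Each of these bounds loses a polynomial factor in $n$ or in $k$, and none of these algorithms decides on the edges one at a time in a prescribed order.

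\subsection{Our contributions}
We remove both polynomial factors, and we do so online. For integers $1\le \ell\le k$, a loopless multigraph is \emph{$(k,\ell)$-sparse} if every nonempty vertex set $X$ spans at most $k|X|-\ell$ edges. The sparse edge sets form the \emph{$(k,\ell)$-count matroid}~\cite{Lor79,LS08}. By the theorem of Nash-Williams~\cite{NW64}, the $(k,k)$-sparse graphs are exactly the unions of $k$ forests.

\begin{theorem}\label{thm:main}
For all integers $1\le\ell\le k$ there is a randomized incremental independence oracle for the $(k,\ell)$-count matroid on $n$ vertices with the following guarantees. Initialization takes $O(n)$ time, \textsc{Test} takes $O(1)$ worst-case time, and any $m$ calls to \textsc{Insert} take $m^{1+o(1)}$ expected time in total. These bounds are independent of $k$ and $\ell$. All answers are correct, and each operation may be chosen depending on the earlier answers.
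\end{theorem}

\begin{corollary}\label{cor:static}
Given a loopless multigraph with $m$ edges and no isolated vertices, with parallel edges counted separately, each of the following can be computed exactly in $m^{1+o(1)}$ expected time:
\begin{itemize}
\item for any $k$ and any edge weights, the edge set of a maximum-weight union of $k$ forests;
\item for any $k$ and any edge weights, the edge set of a minimum-weight union of $k$ edge-disjoint spanning trees, if there is one;
\item the arboricity, and the maximum number of edge-disjoint spanning trees.
\end{itemize}
\end{corollary}

These running times are optimal up to the factor $m^{o(1)}$. Unlike augmenting path algorithms, our oracle does not produce the partition into $k$ forests. It inserts one edge at a time, so it does not handle multiplicities given in binary. For submodular maximization, it supplies the oracle used in the continuous greedy phase of~\cite{HLVZ23}. We do not implement the weighted oracle or the rounding step of that framework.

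\subsection{Technical Overview}
Let $\sigma(X)=(k|X|-e(X))/\ell$, where $e(X)$ is the number of inserted edges inside $X$. Sparsity says that $\sigma(X)\ge1$ for all nonempty $X$. A set with $\sigma(X)=1$ is \emph{tight}, and an edge fails the test exactly when both its ends lie in a tight set. So we have to notice tight sets as soon as they form.

\paragraph{One root.}
The largest tight set containing a given vertex $r$ is one side of a minimum cut. This cut moves in only one direction as edges arrive, as in parametric flow~\cite{GGT89}. We maintain it in almost-linear total time by a barrier method on vertex potentials, using the min-ratio cut data structure of van den Brand et al.~\cite{BCK24}. The difficulty is that we cannot afford this for every $r$.

\paragraph{Many roots.}
Given a set of terminals, we split it into groups and compute one minimum cut per group. The cut of a group encloses all tight sets through its terminals. If $\sigma(X)\ge\delta|X|$ for all $X$, then a group of $g$ terminals encloses at most $g/\delta$ vertices, and we can recurse on them. This way of confining the search comes from the approximation algorithms for directed minimum cut of Mosenzon~\cite{Mos25} and Quanrud~\cite{Qua25}. There the required expansion is created by adding a little capacity at every vertex. That changes the cut values, so it cannot be used for an exact oracle.

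\paragraph{Hubs.}
We create the expansion by deleting vertices, which leaves $\sigma$ unchanged on the remaining sets. We show that deleting $\tilde O(\delta n)$ vertices, called \emph{hubs}, achieves $\sigma(X)\ge\delta|X|$. For $k=\ell=1$ this is the familiar fact that few vertices cut a tree into pieces of size $1/\delta$. Tight sets that avoid the hubs are confined as above. For the other tight sets, the hubs serve as a new and smaller set of terminals.

Hubs cannot be sampled uniformly, as a star shows. To find them, we orient the graph so that $\sigma$ becomes the cut function of a network. In this network we embed a random walk that visits every vertex at most twice in expectation. Hubs are then sampled among the vertices where many walks meet.

\paragraph{Insertions.}
New edges destroy the expansion, and deleting new hubs would move our minimum cuts in the wrong direction. We therefore keep nested layers of geometrically decreasing size, each with a fixed hub set. A layer passes the region where its expansion has failed to the next layer, and it is rebuilt when that region becomes too large. A supermodularity argument bounds the number of rebuilds. Finally, no minimum cut splits a tight set. So a vertex enclosed by several cuts needs to be passed to only one recursive instance, which we choose by random priorities.

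\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.}
Throughout, $G$ is the graph of inserted edges and $m\ge2$ is an upper bound on their number. For a vector $\mu$ on the vertices, $\mu(X)=\sum_{v\in X}\mu(v)$. The indicator vector of $X$ is $\one_X$. The notation $\tilde O$ hides factors polylogarithmic in $m$. ``With high probability'' means with probability $1-m^{-c}$, for a constant $c$ as large as we like. A maximum flow in a network with $M$ arcs and polynomially bounded integer capacities can be computed deterministically in time $M^{1+o(1)}$~\cite{CKL22,BCK23}.

\paragraph{Tight sets.}
The function $\sigma(X)=(k|X|-e(X))/\ell$ is submodular. Since $G$ is always sparse, $\sigma(X)\ge 1$ for $X\neq\emptyset$. Adding an edge inside $X$ lowers $\sigma(X)$ by $1/\ell$. Hence $G+uv$ is sparse if and only if no tight set contains $u$ and $v$, and a tight set stays tight. By submodularity, two intersecting tight sets have a tight union.

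\paragraph{Cores.}
For a vertex set $U$ and a vector $\mu\ge0$, the function $\mu-\sigma$ is supermodular. It therefore has a unique largest maximizer among the subsets of $U$, which we denote by $\core(U,\mu)$. In particular, $\core(U,\one_{\{r\}})$ is the largest tight subset of $U$ containing $r$, or $\emptyset$ if there is none.

\begin{lemma}\label{lem:basic}
Let $D=\core(U,\mu)$.
\begin{enumerate}
\item[(a)] Every tight set $S\subseteq U$ is contained in $D$ or disjoint from $D$. If $\mu(S)\ge1$, then $S\subseteq D$.
\item[(b)] Every $X\subseteq U$ satisfies $\mu(X\setminus D)\le\sigma(X)$.
\item[(c)] Suppose that $U$, $\mu$ and $G$ only grow over time. Let $f=\mu-\sigma$, and let $f'$ and $D'$ be this function and the core at an earlier time. Then $D'\subseteq D$, and for all $X\subseteq U$,
\begin{equation}\label{eq:twotimes}
f(X)+f'(D')\le f(X\cup D')+f'(X\cap D').
\end{equation}
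\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $S$ meets $D$, then $\sigma(S\cup D)\le\sigma(D)+\sigma(S)-\sigma(S\cap D)\le\sigma(D)$. If $S$ is disjoint from $D$ and $\mu(S)\ge1$, then adding $S$ to $D$ raises $\sigma$ by at most $1$ and $\mu$ by at least $1$. In both cases $S\cup D$ is a maximizer, so $S\subseteq D$.

(b) By optimality of $D$ and submodularity, $\mu(X\setminus D)\le\sigma(X\cup D)-\sigma(D)\le\sigma(X)$.

(c) Supermodularity gives $f(X)+f(D')\le f(X\cup D')+f(X\cap D')$. The set function $f-f'$ is monotone, so $(f-f')(D')\ge(f-f')(X\cap D')$. Subtracting proves~\eqref{eq:twotimes}. Now take $X=D$. Since $f'(D\cap D')\le f'(D')$, we get $f(D\cup D')\ge f(D)$, so $D'\subseteq D$.
\end{proof}

\section{An almost-linear incremental independence oracle}\label{sec:framework}
The oracle is built from a recursive object. A \emph{monitor of size $N$}, where $N$ is a power of two, is attached to a growing vertex set $U$ with $|U|\le N$. Time proceeds in steps, one per \textsc{Insert}, and in each step the monitor is told the new vertices and edges of $G[U]$. It reports pairs of vertices, subject to two conditions.
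\begin{itemize}
\item \emph{Soundness:} every reported pair lies in a common tight set.
\item \emph{Completeness:} after each step, every tight set $S\subseteq U$ has a vertex $r$ such that $(r,v)$ has been reported for all $v\in S$.
\end{itemize}

\begin{algbox}[label=alg:framework]{Overall Framework}
\begin{enumerate}
\item Let $U$ be the set of vertices of degree at least $k$ in $G$. Run a monitor on $U$ whose size $N$ is the smallest power of two that is at least $2m/k$.
\item Keep a partition of the vertices, initially into singletons. When a pair is reported, merge its two parts by relabeling the smaller one.
\item \textsc{Test}$(uv)$ answers YES if and only if $u$ and $v$ have different labels.
\end{enumerate}
\end{algbox}

If $k>m$, then $U$ stays empty and no monitor is needed. So we may assume that $kN\le4m$ for all monitors.

\subsection{Data structure requirements}
A monitor uses two subroutines. We construct them in Sections~\ref{sec:hubs} and~\ref{sec:cores}. In both statements $|U|\le N$, $kN\le4m$, and $G[U]$ is sparse.

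\begin{lemma}[Hubs]\label{lem:hubs}
There is a number $1\le\gamma\le O(\log^{O(1)}m)$ with the following property. Given $G[U]$ and $\mu\in[0,1]^U$ whose entries are multiples of $1/N^2$, a procedure $\textsc{Hubs}(U,\mu)$ always returns a set $R\subseteq U$ with
\[
|R|\le\gamma\,\mu(U)\qquad\text{and}\qquad\sigma(X)\ge\mu(X)\ \text{ for all }X\subseteq U\setminus R.
\]
Its expected running time is $kN\cdot m^{o(1)}$.
\end{lemma}

\begin{lemma}[Incremental cores]\label{lem:cores}
Let $G[U]$ grow from the empty graph. Let $\mu$ start at zero and undergo at most $2N$ increases of single entries, each by a multiple of $1/N^2$ that is at most $1$. Then $\core(U,\mu)$ can be maintained explicitly and deterministically in total time $(kN)^{1+o(1)}$.
\end{lemma}

\subsection{The {\sc Monitor} algorithm}
Set
\[
b=2^{\lceil\sqrt{\log_2m}\,\rceil},\qquad J=\log_2(2b),\qquad \theta=2^{-\lceil\log_2(32J\gamma)\rceil},\qquad B=2b/\theta .
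\]
Thus $B=\tilde O(b)=m^{o(1)}$. A monitor of size $N$ creates and discards \emph{children}, which are monitors of size $N/b$, and it forwards their reports. A new monitor starts on the empty set and receives its initial vertices in its first step.

\paragraph{Levels and roots.}
The monitor has levels $0,\dots,L$, where $L\ge0$ is the first index with $N/2^L\le B$. Level $l$ has a growing set of \emph{terminals} $Q_l\subseteq U$. We set $Q_0=U$, and $Q_{l+1}$ consists of all hubs ever selected by level $l$. We will show that $|Q_l|\le N/2^l$.

The terminals of level $L$ are the \emph{roots}. For each root $r$ we maintain $\core(U,\one_{\{r\}})$, and we report $(r,v)$ when $v$ enters it.

\paragraph{Layers and phases.}
Fix a level $l<L$, and write $Q=Q_l$ and $q=N/2^l$. Give each $v\in U$ the weight
\[
\mu(v)=\theta q/N+\theta\,\one_Q(v),
\]
so that $\mu(U)\le2\theta q$. The level has layers $j=0,\dots,J$. Each layer $j\ge1$ has a hub set $R_j$, which is initially empty. Define
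\[
U_0=U,\qquad D_j=\core(U_j,\mu),\qquad U_j=D_{j-1}\setminus R_j\quad(j\ge1).
\]
The life of a layer is divided into \emph{phases}. During a phase of layer $j$, the sets $R_1,\dots,R_j$ are fixed. By Lemma~\ref{lem:basic}(c), $U_j$ and $D_j$ then only grow. When a phase ends, all data structures and children of the layer are discarded.

\paragraph{Groups and classes.}
A phase of layer $j$ begins with $4B/2^j$ empty \emph{groups} $P_{j,i}$, and with a fresh, uniformly random priority order on them. The groups will partition $Q\cap U_j$. Let
\[
X_{j,i}=\core(U_j,\one_{P_{j,i}}).
\]
The \emph{class} $K_{j,i}$ consists of the vertices of $X_{j,i}\setminus D_j$ that lie in no $X_{j,i'}$ of higher priority. Each class has a child, attached to a set $Y_{j,i}\supseteq K_{j,i}$. Layer $J$ has one further child, attached to $D_J$.

In every step the monitor runs Algorithm~\ref{alg:level} on levels $0,\dots,L-1$ in this order, and then updates the cores of the roots. All cores are maintained by Lemma~\ref{lem:cores}. If $L>0$, then $N>B\ge1/\theta$, so the weights are multiples of $1/N^2$, as that lemma requires.

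\begin{algbox}[label=alg:level]{\sc UpdateLevel}
\begin{enumerate}
\item For $j=0,\dots,J$, update $U_j$ and $D_j$. If $\mu(D_j)>2\theta q/2^j$, then layer $j$ \emph{overflows}, and we do the following.
\begin{enumerate}
\item Set $R_j\gets\textsc{Hubs}(D_{j-1},2\mu)$ and add $R_j$ to $Q_{l+1}$.
\item Set $R_{j'}\gets\emptyset$ for all $j'>j$. Begin a new phase in all layers $j'\ge j$, and leave the loop.
\end{enumerate}
\item In each layer $j$, put every vertex of $Q\cap U_j$ that has no group into the first group with fewer than $q/B$ members. Update the sets $X_{j,i}$ and $K_{j,i}$.
\item For each class: if $|Y_{j,i}\cup K_{j,i}|\le N/b$, add $K_{j,i}$ to $Y_{j,i}$. Otherwise discard its child and create a new one with $Y_{j,i}=K_{j,i}$.
\item Pass the new vertices and edges to all children.
\end{enumerate}
\end{algbox}

Layer $0$ never overflows. After an overflow of layer $j$, every nonempty $X\subseteq U_j$ has $\sigma(X)\ge2\mu(X)>\mu(X)$, so $D_j,\dots,D_J$ are empty. This gives the following invariant.

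\begin{invariant}\label{inv:layers}
After line 1, $\mu(D_j)\le2\theta q/2^j$ for all $j$. At the beginning of a phase of a layer $j\ge1$, $\sigma(X)\ge2\mu(X)$ for all $X\subseteq U_j$.
\end{invariant}

We first show that overflows are rare.

\begin{lemma}\label{lem:phases}
If $|Q_l|\le q$ at all times, then layer $j$ of level $l$ overflows at most $2^{j+1}$ times and has at most $2^{j+2}$ phases. Moreover, $|Q_{l+1}|\le q/2$ at all times.
\end{lemma}
\begin{proof}
Let $f=\mu-\sigma$ and define the potential
\[
\pi_j=\mu(D_j)+f(D_j).
\]
Both terms are nonnegative, and they do not decrease during a phase. Consider a moment in a phase of layer $j\ge1$, and let primes denote values at the beginning of this phase. Both moments lie in the same phase of layer $j-1$. We claim that
\begin{equation}\label{eq:potential}
\pi_j\le\pi_{j-1}-\pi'_{j-1}.
\end{equation}
Let $A=D_j\cap D'_{j-1}$. This set avoids $R_j$, so $A\subseteq U'_j$, and Invariant~\ref{inv:layers} gives $f'(A)\le-\mu'(A)$. Apply~\eqref{eq:twotimes} to layer $j-1$ with $X=D_j$. Since $f(D_j\cup D'_{j-1})\le f(D_{j-1})$, we obtain
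\[
f(D_j)+\mu'(A)\le f(D_{j-1})-f'(D'_{j-1}).
\]
Next, $\mu(D_{j-1}\setminus D_j)\ge\mu'(D'_{j-1}\setminus D_j)$. As $D_j\subseteq D_{j-1}$, this can be written as
\[
\mu(D_j)-\mu'(A)\le\mu(D_{j-1})-\mu'(D'_{j-1}).
\]
The sum of the last two displays is~\eqref{eq:potential}.

Let $\Pi_j$ be the sum, over all phases of layer $j$ so far, of the last value of $\pi_j$ computed in the phase. Sum~\eqref{eq:potential} over the phases of layer $j$ that lie in one phase of layer $j-1$. The right-hand sides telescope to at most the last value of $\pi_{j-1}$ in that phase. Hence
\[
\Pi_j\le\Pi_{j-1}\le\dots\le\Pi_0\le2\mu(U)\le4\theta q.
\]
Each overflow of layer $j$ contributes more than $2\theta q/2^j$ to $\Pi_j$, so there are at most $2^{j+1}$ of them. A phase of layer $j$ ends only when one of the layers $1,\dots,j$ overflows, so there are at most $2^{j+2}$ phases.

An overflow of layer $j$ selects at most $2\gamma\mu(D_{j-1})\le8\gamma\theta q/2^j$ hubs. The total over all layers is at most $16J\gamma\theta q\le q/2$.
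\end{proof}

By induction, $|Q_l|\le N/2^l$ for all $l$. In particular, there are at most $B$ roots. Next we check that the groups and children are large enough for what they receive.

\begin{lemma}\label{lem:sizes}
After line 1, $|U_j|\le4N/2^j$ and $|D_J|\le N/b$. Line 2 always finds a group with room, and afterwards $|K_{j,i}|\le N/(2b)$.
\end{lemma}
\begin{proof}
By Invariant~\ref{inv:layers}, $\mu(U_j)\le4\theta q/2^j$ and $\mu(D_J)\le\theta q/b$. Every vertex has weight at least $\theta q/N$, which gives the first two bounds. Every terminal has weight at least $\theta$, so $|Q\cap U_j|\le4q/2^j$. This is the total capacity of the groups.

The core $X_{j,i}$ is at least as good as the empty set, so $\sigma(X_{j,i})\le|P_{j,i}|\le q/B$. Lemma~\ref{lem:basic}(b) now gives $\mu(X_{j,i}\setminus D_j)\le q/B$. Hence $|K_{j,i}|\le N/(\theta B)=N/(2b)$.
\end{proof}

\begin{lemma}\label{lem:correct}
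The monitor is sound and complete.
\end{lemma}
\begin{proof}
Every report comes from the core of a root of some monitor, and such a core is tight if it is nonempty. This proves soundness.

For completeness we use induction on $N$. Let $S\subseteq U$ be tight at the end of a step, and let $l$ be the largest index with $S\cap Q_l\ne\emptyset$. If $l=L$, then $S$ contains a root and lies in the core of that root.

Otherwise $S$ avoids $Q_{l+1}$, and hence all hub sets of level $l$. It suffices to show that $S$ lies in the vertex set of a child. We have $S\subseteq U_0$. If $S\subseteq U_j$ and $S$ meets $D_j$, then $S\subseteq D_j$ by Lemma~\ref{lem:basic}(a), and so $S\subseteq U_{j+1}$ when $j<J$. Therefore either $S\subseteq D_J$, and we are done, or $S\subseteq U_j\setminus D_j$ for some $j$.

In the second case $S$ contains a member of some group $P_{j,i}$. By Lemma~\ref{lem:basic}(a), $S\subseteq X_{j,i}$, and every $X_{j,i'}$ either contains $S$ or is disjoint from it. Among those that contain $S$, let $i^*$ have the highest priority. Then $S\subseteq K_{j,i^*}\subseteq Y_{j,i^*}$.
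\end{proof}

\begin{lemma}\label{lem:children}
On every fixed update sequence, a monitor creates $\tilde O(b)$ children in expectation.
\end{lemma}
\begin{proof}
The priorities have no influence on the phases or on the sets $U_j$, $D_j$ and $X_{j,i}$. Condition on all of these, and consider one phase of layer $j$.

The sets $D_j$ and $X_{j,i}$ only grow. So a vertex $v$ can enter $K_{j,i}$ only in the step in which it enters $X_{j,i}$, and only if $i$ then has the highest priority among the cores that contain $v$. List these cores in the order in which $v$ enters them, breaking ties by index. The $t$-th one has a higher priority than all its predecessors with probability $1/t$. Thus $v$ enters $O(\log B)$ classes in expectation. By Lemma~\ref{lem:sizes}, the phase has $O(2^{-j}N\log B)$ such entries in expectation.

The child of a class starts with at most $N/(2b)$ vertices. Line 3 discards it only after more than $N/(2b)$ further vertices have entered the class. So the expected number of children of the phase is
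\[
O\big(1+2^{-j}B+2^{-j}b\log B\big)=\tilde O(2^{-j}b).
\]
Now sum over at most $2^{j+2}$ phases, $J+1$ layers and $O(\log m)$ levels.
\end{proof}

\subsection{Analysis of the overall framework}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S$ be tight with $|S|\ge2$, and let $v\in S$ have degree $d$ in $G[S]$. Then $1\le\sigma(S\setminus\{v\})=1+(d-k)/\ell$, so $d\ge k$. Hence $S$ lies in the set $U$ of Algorithm~\ref{alg:framework}, and by completeness its vertices have the same label. Conversely, by soundness, every part with at least two vertices is contained in a tight set, because intersecting tight sets have a tight union. So \textsc{Test} is always correct.

In particular, the answers reveal nothing about the random choices. We may therefore bound the running time for a fixed sequence of insertions.

Let $T(N)$ be the largest expected running time of a monitor of size $N$ on a fixed update sequence. By Lemma~\ref{lem:phases}, the monitor creates $\tilde O(B)$ core data structures and calls \textsc{Hubs} $\tilde O(b)$ times. Each of these costs $kN\cdot m^{o(1)}$ in expectation. The monitor must also supply every data structure and child with its induced subgraph. To do so, it scans the adjacency list in $G[U]$ of each vertex that joins, and it offers each new edge. This takes $\tilde O(kN)$ time per recipient, since $G[U]$ has at most $kN$ edges.

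The updates that a child receives do not depend on the child's own random choices. Lemma~\ref{lem:children} therefore gives
\[
T(N)\le kN\cdot m^{o(1)}+\lambda\,b\,T(N/b),\qquad\lambda=O(\log^{O(1)}m),
\]
and the second term is absent for $N\le B$. The recursion has depth $O(\sqrt{\log m})$. Hence $T(N)\le kN\cdot m^{o(1)}\cdot\lambda^{O(\sqrt{\log m})}=m^{1+o(1)}$.

Relabeling takes $O(m\log m)$ time in total. If $m$ is not known in advance, we double our guess whenever it is exceeded and replay the insertions into a new monitor.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:static}]
Take $\ell=k$, sort the edges and run the greedy algorithm. For the first problem, scan the edges of positive weight in decreasing order. For the second, scan all edges in increasing order; the trees exist if and only if $k(n-1)$ edges are accepted. The arboricity is the least $k$ for which all edges are accepted. The packing number is the largest $k$ for which $k(n-1)$ edges are accepted. Both are found by binary search on $k\le m$.
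\end{proof}

\section{Finding hubs}\label{sec:hubs}
In this section we prove Lemma~\ref{lem:hubs}.

\paragraph{The network.}
We use the standard translation of sparsity into rooted connectivity (see~\cite{Gab98}). Since $e(X)\le k|X|$ for all $X$, one maximum flow computation orients $G[U]$ so that all out-degrees $d^+(v)$ are at most $k$~\cite{Hak65}. Give each arc capacity $1/\ell$. Add a sink $o$, and for each $v$ an arc $(v,o)$ of capacity $(k-d^+(v))/\ell$. The total capacity leaving a set $X\subseteq U$ is exactly $\sigma(X)$. So it is at least $1$ whenever $X\neq\emptyset$.

\paragraph{Walks.}
A \emph{jump} at $v\in U$ is a nonnegative flow $f_v$ in this network whose vector of net outflows is $\one_{\{v\}}-\nu_v$, for some probability distribution $\nu_v$ on $U\cup\{o\}$. A \emph{walk} consists of a stopping set $Z\subseteq U$ and a jump at every $v\in U\setminus Z$. It moves from $v$ to a sample of $\nu_v$, and it stops on reaching $Z\cup\{o\}$.

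For $v\in U\setminus Z$, let $\hit(x,v)$ be the probability that the walk from $x$ visits $v$. Let $\vis(x,v)$ be the expected number of visits, counting time zero. For $A\subseteq Z$, let $h_A(x)$ be the probability of stopping in $A$, and write $h_z=h_{\{z\}}$. We extend all three linearly to nonnegative vectors in place of $x$. By the Markov property, $\vis(x,v)=\hit(x,v)\,\vis(v,v)$.

The walk is \emph{trap-free} if $\vis(v,v)\le2$ for all $v\in U\setminus Z$. Such a walk stops with probability one. Adding vertices to the stopping set does not increase any of the quantities above.

\subsection{Hubs for a trap-free walk}
\begin{lemma}\label{lem:absorb}
There is a number $2\le C=O(\log m)$ with the following property. Given a trap-free walk and a vector $s\ge0$ on $U\cup\{o\}$ of total mass $\|s\|$, a procedure $\textsc{Absorb}(s)$ returns a set $H\subseteq U\setminus Z$ with $|H|\le C\|s\|/2$ in $\tilde O(N)$ expected time. With high probability, the walk with stopping set $Z\cup H$ has $\vis(s,v)\le1$ for all $v\in U\setminus(Z\cup H)$.
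\end{lemma}
\begin{proof}
If $\|s\|\le1/2$, return $\emptyset$. If $\|s\|\ge N$, return $U\setminus Z$. Otherwise let $a=\lceil16\|s\|\rceil$. Start with $H=\emptyset$ and the candidate set $K=U\setminus Z$. Repeat the following $\Theta(\log m)$ times, or until $K$ is empty.
\begin{enumerate}
\item Add $a$ independent uniform samples from $K$ to $H$.
\item Simulate $\Theta(\|s\|\log m)$ walks from $s/\|s\|$ with stopping set $Z\cup H$, and use them to estimate all values $\hit(s,v)$. Keep in $K$ only the vertices outside $H$ whose estimate is at least $3/8$.
\end{enumerate}
Clearly $|H|=O(\|s\|\log m)$. By Chernoff bounds, with high probability step 2 keeps all candidates outside $H$ with $\hit(s,v)>1/2$, and none with $\hit(s,v)<1/4$. A discarded vertex outside $H$ then has $\vis(s,v)\le1$ from that moment on.

It remains to see that $K$ becomes empty. Fix a trajectory of the walk as it is before step 1, and list its distinct candidates in the order of their first visits. After step 1, the $i$-th of them is still reached and lies outside $H$ only if none of the first $i$ was sampled. Hence the expectation of $\sum_{v\in K\setminus H}\hit(s,v)$ after step 1 is at most
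\[
\|s\|\sum_{i=1}^{|K|}\Big(1-\frac i{|K|}\Big)^a\le\frac{\|s\|\,|K|}{a+1}\le\frac{|K|}{16}.
\]
So in expectation at most $|K|/4$ candidates have $\hit(s,v)\ge1/4$. After $\Theta(\log m)$ repetitions, $K=\emptyset$ with high probability.

In the first repetition every vertex of $U\setminus Z$ is a candidate. The same bound thus shows that $\sum_v\vis(s,v)$ has expectation at most $N/8$ in all simulations. They take $\tilde O(N+\|s\|)=\tilde O(N)$ expected time.
\end{proof}

\subsection{Constructing a trap-free walk}
We start with $Z=U$ and shrink $Z$ in rounds. A vertex $z$ that leaves $Z$ receives a jump that skips all vertices from which the walk is likely to return to $z$.

To identify these vertices we use Wilson's algorithm~\cite{Wil96}. Given a finite Markov chain that stops with probability one, it builds a forest rooted at the stopping states out of loop-erased walks. If the successive moves out of each vertex are drawn in advance, then neither the forest nor the number of moves used at each vertex depends on the order in which the walks are started. We may therefore think of any vertex $v$ as the first one. It follows that the root of $v$ equals $z$ with probability $h_z(v)$, and that the expected number of moves is $\sum_v\vis(v,v)$. For a trap-free walk, one such forest takes $\tilde O(N)$ expected time.

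Set
\[
\eps=\frac1{\lceil1000\ln(400m)\rceil},\qquad \eps_0=\frac{\eps^4}C,\qquad I=\Big\lceil\frac{80}{\eps}\ln(400m)\Big\rceil,\qquad\Gamma=\frac{2I}{\eps_0}.
\]
Then $6I\eps^2\le1/2$, and $\Gamma$ is polylogarithmic in $m$.

\begin{algbox}[label=alg:walk]{\sc BuildWalk}
Set $Z\gets U$ and repeat the following $I$ times.
\begin{enumerate}
\item Sample $\Theta(\eps_0^{-1}\log m)$ independent forests. For $z\in Z$, let $A_z\subseteq U$ be the set of vertices whose root is $z$ in at least an $\eps_0/2$ fraction of them.
\item For each $z\in Z$, compute a feasible flow $f_z$ of value $1$ from $z$ to the complement of $A_z$, using only arcs with tail in $A_z$. Let $\nu_z(x)$ be the amount that arrives at $x\notin A_z$.
\item Put each $z\in Z$ into a set $F_0$ independently with probability $\eps/16$. Estimate each $h_{F_0}(\nu_z)$ to within $\eps/4$. Let $F$ be the set of $z\in F_0$ whose estimate is at most $\eps/2$.
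\item Let $H\gets\textsc{Absorb}\big(\frac1C\sum_{z\in F}\nu_z\big)$.
\item Give each $z\in F$ the jump $f_z$, and set $Z\gets(Z\setminus F)\cup H$.
\end{enumerate}
\end{algbox}

The flows in line 2 exist, because $z\in A_z$ and every subset of $A_z$ containing $z$ has outgoing capacity at least $1$. For the estimates in line 3 we sample $\Theta(\eps^{-2}\log m)$ new forests. In each of them, and for each $z$, we look up the root of a fresh sample of $\nu_z$.

Call a round \emph{good} if $h_z(v)\le\eps_0$ whenever $v\notin A_z$, the estimates in line 3 have the stated accuracy, and \textsc{Absorb} succeeds. By Chernoff bounds, a round that starts with a trap-free walk is good with high probability. A round removes about an $\eps$ fraction of $Z$. The key point is that it raises the expected number of returns by only $O(\eps^2)$.

\begin{lemma}\label{lem:returns}
If the first $i\le I$ rounds are good, then after them $\vis(v,v)\le\frac32+6i\eps^2\le2$ for all $v\in U\setminus Z$.
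\end{lemma}
\begin{proof}
We use induction on $i$. Consider a good round, and let $Z$ be the stopping set at its start. In this proof, $h$, $\hit$ and $\vis$ refer to the intermediate walk with stopping set $Z\cup H$. Its values are at most those of the old walk, so it satisfies the induction hypothesis. For $z\in F$ and $v\in U\setminus(Z\cup H)$ we have
\begin{equation}\label{eq:round}
h_z(\nu_z)\le\eps_0,\qquad h_F(\nu_z)\le\eps,\qquad\sum_{z\in F}\vis(\nu_z,v)\le C.
\end{equation}
The new walk is a concatenation of runs of the intermediate walk: whenever a run stops at some $z\in F$, the next run starts from $\nu_z$. By~\eqref{eq:round}, each visit to $F$ is followed by another with probability at most $\eps$. So the new walk from $z\in F$ visits $z$ at most $1/(1-\eps)\le3/2$ times in expectation.

Now let $v\in U\setminus(Z\cup H)$, and write $y_z=\vis(\nu_z,v)$. For every $A\subseteq F$, the Markov property gives $h_A(\nu_z)\ge\hit(\nu_z,v)\,h_A(v)\ge y_z\,h_A(v)/2$. With $A=\{z\}$ and $A=F$ we obtain
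\begin{equation}\label{eq:markov}
h_z(v)\,y_z\le2\eps_0\qquad\text{and}\qquad h_F(v)\,y_z\le2\eps.
\end{equation}
Start the new walk at $v$. The first run visits $v$ in expectation $\vis(v,v)$ times. By~\eqref{eq:markov}, the Cauchy--Schwarz inequality and~\eqref{eq:round}, the second run contributes
\[
\sum_{z\in F}h_z(v)\,y_z\le\sqrt{2\eps_0}\sum_{z\in F}\sqrt{h_z(v)\,y_z}\le\sqrt{2\eps_0C}\le2\eps^2 .
\]
The expected number of runs after the second is at most $h_F(v)\,\eps/(1-\eps)$. By~\eqref{eq:markov}, together they contribute at most
\[
\frac{\eps}{1-\eps}\,h_F(v)\max_{z\in F}y_z\le\frac{2\eps^2}{1-\eps}\le4\eps^2 .
\]
Hence the expected number of visits to $v$ grows by at most $6\eps^2$.
\end{proof}

\begin{lemma}\label{lem:walk}
With probability at least $9/10$, \textsc{BuildWalk} finishes within time $kN\cdot m^{o(1)}$ and produces a trap-free walk with $Z=\emptyset$. On every arc, the flow $\sum_{v}f_v$ is at most $\Gamma$ times the capacity.
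\end{lemma}
\begin{proof}
Suppose that line 1 of a round succeeds, and condition on $z\in F_0$. Then $h_{F_0}(\nu_z)$ has expectation at most $\eps_0+\eps/16\le\eps/8$. So it is at most $\eps/4$ with probability at least $1/2$, and in that case an accurate estimate puts $z$ into $F$. Thus $|F|$ has expectation at least $\eps|Z|/40$.

Lemma~\ref{lem:absorb} gives $|H|\le|F|/2$. As long as the rounds are good, the expected size of $Z$ therefore shrinks by a factor $1-\eps/80$ per round. The probability that all rounds are good and $Z$ is nonempty at the end is at most $4m\,e^{-\eps I/80}\le1/100$. By Lemma~\ref{lem:returns} and a union bound, all rounds are good with probability at least $99/100$, and then the final walk is trap-free.

In each round a vertex lies in at most $2/\eps_0$ sets $A_z$. So the flows of one round together use at most $2/\eps_0$ times the capacity of each arc. Summing over the rounds gives the factor $\Gamma$. For the same reason, the flow problems of one round have $\tilde O(kN)$ arcs in total. The expected time spent on rounds that start with a trap-free walk is thus $kN\cdot m^{o(1)}$, and Markov's inequality gives the time bound.
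\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hubs}]
Run \textsc{BuildWalk}, and let $R=\textsc{Absorb}(\Gamma\mu)$. Then $|R|\le\gamma\mu(U)$ for $\gamma=C\Gamma/2$. Suppose that both procedures succeed. For $v\in U\setminus R$, let $y_v=\vis(\Gamma\mu,v)\le1$, computed for the walk with stopping set $R$.

Consider the flow $\sum_{v\in U\setminus R}y_vf_v$. Its net outflow at a vertex $x\in U\setminus R$ is
\[
y_x-\sum_{v\in U\setminus R}y_v\,\nu_v(x)=\Gamma\mu(x).
\]
On each arc it is at most $\Gamma$ times the capacity. Hence $\Gamma\mu(X)\le\Gamma\sigma(X)$ for all $X\subseteq U\setminus R$.

This conclusion can be verified by one maximum flow computation, with supplies $\mu$ and sinks $R\cup\{o\}$. We abort an attempt that exceeds a suitable time limit of $kN\cdot m^{o(1)}$, and we repeat until the verification passes. Each attempt succeeds with probability at least $1/2$.
\end{proof}

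\section{Maintaining cores under insertions}\label{sec:cores}
In this section we prove Lemma~\ref{lem:cores}. We minimize a barrier function by moving potentials along cuts, as in~\cite{BCK24}; see also~\cite{LW26}. To obtain exact answers, we admit new demand only in portions that the current potentials certify to be feasible.

\paragraph{Reformulation.}
Represent each edge by a \emph{client} $c$ with demand $d_c=1/k$, whose vertex set $V_c$ consists of the two ends of the edge. Represent an increase of $\mu(v)$ by $\delta$ as a client with $V_c=\{v\}$ and $d_c=\ell\delta/k$. The core is then the largest minimizer of
\[
\kappa(X)=|X|-\sum_{c:\,V_c\subseteq X}d_c .
\]
Let $M=\Theta(kN)$, with $M\ge kN$, bound the total number of vertices and clients. We may assume that $M$ exceeds a large constant. All demands lie in $(0,1]$ and are multiples of $1/(kN^2)$. So distinct values of $\kappa$ differ by at least $M^{-2}$.

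\subsection{Operations supported by the min-ratio cut data structure}
We use the following result as a black box.

\begin{theorem}[{\cite[Definition 5.2 and its deterministic implementation]{BCK24}}]\label{thm:mrc}
Consider an undirected graph of size $O(M)$ with capacities $u_a\in[M^{-O(1)},M^{O(1)}]$, a polynomially bounded gradient $g$ on the nodes that sums to zero, node potentials, and a threshold $\beta$. For some $1\le\alpha\le M^{o(1)}$, a deterministic data structure supports the following in $M^{o(1)}$ amortized time per operation.
\begin{itemize}
\item Insert an isolated node, insert or delete an edge, move gradient from one node to another, or read a potential.
\item After each operation, return numbers $\hat g\le0$ and $\hat u$ for an implicit node set $A$ such that $g(A)=\hat g$, $u(\partial A)\le\hat u$, and $\hat g/\hat u\le\alpha^{-1}\min_{A'}g(A')/u(\partial A')$.
\item $\textsc{Toggle}(\eta)$, for $0<\eta\le1/\hat u$: raise the potentials in $A$ by $\eta$ relative to the other nodes. Return a set of edges containing every $a$ whose potential difference has changed by at least $\beta/u_a$ since $a$ was inserted or last returned.
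\end{itemize}
Any $t$ calls to \textsc{Toggle} return at most $tM^{o(1)}/\beta$ edges in total.
\end{theorem}

\subsection{The algorithm}
Each client has an \emph{admitted demand} $w_c\in[0,d_c]$. Each vertex has a price $p_v$, and each client with $w_c>0$ has a value $y_c$. The \emph{slacks} are $s_v=p_v$ for every vertex, and $s_{cv}=p_v-y_c$ for every such client and every $v\in V_c$. All slacks will remain positive. Write $p(c)=\min_{v\in V_c}p_v$, and define
\[
\Lambda=\sum_vp_v-\sum_cw_cy_c,\qquad\Phi=\Lambda+\sum_a\Big(\frac1{s_a}-\ln s_a\Big),\qquad\rho(X)=|X|-\sum_{c:\,V_c\subseteq X}w_c ,
\]
where $a$ ranges over the at most $2M$ slacks. The function $\rho$ is submodular, and
\begin{equation}\label{eq:levelsets}
\Lambda=\int_0^\infty\rho(\{v:p_v>\tau\})\,d\tau+\sum_cw_c\,(p(c)-y_c).
\end{equation}

\paragraph{Implementing \textsc{Center}.}
We apply Theorem~\ref{thm:mrc} with $\beta=1/(100\alpha)$. The nodes are the vertices, the clients with $w_c>0$, and one reference node. Prices and values are potentials relative to the reference node, plus a stored offset that fixes their initial values. Each slack $s_a$ is a difference between two nodes, and we join these nodes by an edge.

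Let $\psi(s)=1/s+1/s^2$, so that $\nabla\Phi=\nabla\Lambda-\sum_a\psi(s_a)\nabla s_a$. For each edge we store a reading $\bar s_a$ of its slack and a rounded capacity $u_a\in[\psi(\bar s_a),(1+\beta)\psi(\bar s_a)]$. We maintain the gradient
\[
g=\nabla\Lambda-\sum_au_a\nabla s_a .
\]
When \textsc{Toggle} returns an edge, we read its slack again, replace the edge and correct $g$. This takes $O(1)$ operations. The procedure \textsc{Center} calls $\textsc{Toggle}(\eta)$, with a power of two $\eta\in[\beta/(2\hat u),\beta/\hat u]$, for as long as $\hat g/\hat u\le-1/(2\alpha)$.

\begin{lemma}\label{lem:center}
Each call to \textsc{Toggle} keeps all slacks positive and lowers $\Phi$ by at least $20\beta^2$. When \textsc{Center} ends,
\begin{equation}\label{eq:centered}
\rho(X)\ge\frac1{3p_v}\ \text{ whenever }v\in X,\qquad\text{and}\qquad p(c)-y_c\le\frac8{w_c}\ \text{ whenever }w_c>0.
\end{equation}
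\end{lemma}
\begin{proof}
Before a call, $|s_a-\bar s_a|\le\beta/u_a$. The call changes only slacks in $\partial A$, each by $\eta\le\beta/u_a$. Since $u_a\ge1/\bar s_a$, we have $|s_a-\bar s_a|\le2\beta\bar s_a$ throughout the move. So the slacks stay positive, and $|\psi(s_a)-u_a|\le5\beta u_a$. The derivative of $\Phi$ along the move is thus at most $\hat g+5\beta\hat u\le-45\beta\hat u$. Multiplying by $\eta$ proves the first claim.

When \textsc{Center} ends, $g(A')\ge-u(\partial A')/2$ for all node sets $A'$. By the max-flow min-cut theorem, $g=\sum_az_a\nabla s_a$ for some numbers $z_a$ with $|z_a|\le u_a/2$. Let $x_a=u_a+z_a$. Then $\psi(s_a)/3\le x_a\le2\psi(s_a)$ and $\nabla\Lambda=\sum_ax_a\nabla s_a$. In coordinates, the last equation says
\[
x_v+\sum_{c:\,v\in V_c}x_{cv}=1\quad\text{for all }v,\qquad\sum_{v\in V_c}x_{cv}=w_c\quad\text{for all }c\text{ with }w_c>0.
\]
Summing the first equation over $X$ gives $\rho(X)\ge\sum_{v\in X}x_v$, and $x_v\ge1/(3p_v)$. For a client, let $s=p(c)-y_c$ be its smallest slack. The second equation gives $w_c\le4\psi(s)$. If $s\ge1$, this implies $s\le8/w_c$. If $s<1$, the same bound holds because $w_c\le1$.
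\end{proof}

Let $P=M^{10}$ and $\omega=1/(8P)$. The two kinds of update are handled as follows.

\begin{algbox}[label=alg:core]{\sc UpdateCore}
\textsc{AddVertex}$(v)$: set $p_v\gets1$ and call \textsc{Center}.

\medskip
\textsc{AddClient}$(c)$:
\begin{enumerate}
\item If $p(c)\ge P$, leave $w_c=0$ and return.
\item Set $w_c\gets\omega$ and $y_c\gets p(c)-1$, and call \textsc{Center}.
\item While $w_c<d_c$ and $p(c)<P$: let $\delta_0$ be a power of two in $[\frac1{16p(c)},\frac1{8p(c)}]$, increase $w_c$ by $\delta=\min\{\delta_0,\,w_c,\,d_c-w_c\}$, and call \textsc{Center}.
\end{enumerate}
\end{algbox}

\begin{invariant}\label{inv:feasible}
At all times, $\rho(X)\ge\omega$ for every nonempty $X$.
\end{invariant}
Indeed, an increase of $w_c$ in line 2 or 3 is at most $1/(8p(c))$, and it affects only sets $X\supseteq V_c$. By~\eqref{eq:centered}, such a set had $\rho(X)\ge1/(3p(c))$. It retains at least $1/(8p(c))\ge\omega$.

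\begin{lemma}\label{lem:coretime}
At all times $\Lambda\le M^2$. The total running time is $M^{1+o(1)}$.
\end{lemma}
\begin{proof}
\textsc{AddVertex} raises $\Phi$ by $2$. Line 2 raises it by at most $3$, since $y_c\ge-1$ and the new slacks are at least $1$. By~\eqref{eq:centered}, an iteration of line 3 changes $\Phi$ by
\[
-\delta y_c\le-\delta\,p(c)+8\delta/w_c .
\]
As $\delta\le w_c$, we have $\delta/w_c\le\log_2(1+\delta/w_c)$. So the terms $\delta/w_c$ of one client sum to at most $\log_2(1/\omega)$. All positive contributions to $\Phi$ together are therefore $O(M\log M)$.

By~\eqref{eq:levelsets} and Invariant~\ref{inv:feasible}, every price and every difference $p(c)-y_c$ is at most $\Lambda/\omega$. So every slack is at most $2\Lambda/\omega$, and
\[
O(M\log M)\ge\Phi\ge\Lambda+\sum_a\frac1{s_a}-2M\ln\Big(1+\frac{2\Lambda}\omega\Big).
\]
It follows that $\Lambda$ and $\sum_a1/s_a$ are $O(M\log M)$, and that $\Phi\ge-O(M\log M)$. In particular $\Lambda\le M^2$. All slacks, capacities and gradients lie in the polynomial range required by Theorem~\ref{thm:mrc}, and $O(\log M)$ bits suffice for each number.

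The negative contributions to $\Phi$ thus also total $O(M\log M)$. Hence there are $O(\beta^{-2}M\log M)$ calls to \textsc{Toggle}. There are $O(M\log M)$ iterations of line 3 with $\delta=\delta_0$, because each has $\delta\,p(c)\ge1/16$. Every other iteration doubles $w_c$ or completes the client, which happens $O(\log M)$ times per client. Theorem~\ref{thm:mrc} now gives the running time.
\end{proof}

Finally, we show that the core can be read off from the prices.

\begin{lemma}\label{lem:read}
Let $D$ be the largest minimizer of $\kappa$. After each update, $p_v\ge M^7/3$ for $v\in D$, and $p_v<M^5$ for $v\notin D$.
\end{lemma}
\begin{proof}
By~\eqref{eq:levelsets} and Lemma~\ref{lem:coretime}, a set of vertices whose prices are all at least $\tau$ is contained in some $X$ with $\rho(X)\le M^2/\tau$.

Every client with $w_c<d_c$ had $p(c)\ge P$ when its update ended. At that time $V_c$ was contained in a set with $\rho\le M^{-8}$, and $\rho$ never increases. Let $W$ be the union of these sets. Since $\rho$ is nonnegative and submodular, $\rho(W)\le M^{-7}$.

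Let $\Delta=\sum_c(d_c-w_c)$. Then $\kappa(X)\ge\rho(X)-\Delta$ for all $X$, with equality if $X\supseteq W$. Therefore
\[
\rho(D)\le\kappa(D)+\Delta\le\kappa(W)+\Delta=\rho(W)\le M^{-7},
\]
and~\eqref{eq:centered} gives $p_v\ge M^7/3$ for all $v\in D$.

Conversely, suppose that $p_v\ge M^5$, and choose $X\ni v$ with $\rho(X)\le M^{-3}$. Using $\kappa(D)\ge-\Delta$, we get
\[
\kappa(X\cup W)=\rho(X\cup W)-\Delta\le M^{-3}+M^{-7}+\kappa(D)<\kappa(D)+M^{-2}.
\]
So $X\cup W$ minimizes $\kappa$, and $v\in D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cores}]
The reading $\bar s_v$ is within a factor $2$ of $p_v$. By Lemma~\ref{lem:read}, after each update the core equals $\{v:\bar s_v\ge M^6\}$. We maintain this set by checking a vertex whenever its reading changes. The running time is given by Lemma~\ref{lem:coretime}.
\end{proof}

\begin{thebibliography}{BMNT23}
\small
\bibitem[AK24]{AK24} P.~Arkhipov and V.~Kolmogorov. A faster algorithm for the $k$-forest problem: breaking the $O_k(n^{3/2})$ complexity barrier. arXiv preprint, 2024.

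\bibitem[BMNT23]{BMNT23} J.~Blikstad, S.~Mukhopadhyay, D.~Nanongkai, and T.-W.~Tu. Fast algorithms via dynamic-oracle matroids. In \emph{STOC}, 2023.

\bibitem[BCK$^+$23]{BCK23} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P.~Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva, and A.~Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In \emph{FOCS}, 2023. arXiv:2309.16629.

\bibitem[BCK$^+$24]{BCK24} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P.~Liu, S.~Meierhans, M.~Probst Gutenberg, and S.~Sachdeva. Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality. In \emph{FOCS}, 2024. arXiv:2407.10830.

\bibitem[CFL$^+$25]{CFL25} R.~Cen, H.~Fleischmann, G.~Z.~Li, J.~Li, and D.~Panigrahi. Fast algorithms for graph arboricity and related problems. In \emph{FOCS}, 2025.

\bibitem[CKL$^+$22]{CKL22} L.~Chen, R.~Kyng, Y.~P.~Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In \emph{FOCS}, 2022. arXiv:2203.00671.

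\bibitem[DM25]{DM25} B.~De\'ak and P.~Madarasi. Quadratic-time algorithm for the maximum-weight $(k,\ell)$-sparse subgraph problem. arXiv:2511.20882, 2025.

\bibitem[DM26]{DM26} B.~De\'ak and P.~Madarasi. Asymptotically faster algorithms for recognizing $(k,\ell)$-sparse graphs. arXiv:2604.13025, 2026.

\bibitem[EN19]{EN19} A.~Ene and H.~L.~Nguyen. Towards nearly-linear time algorithms for submodular maximization with a matroid constraint. In \emph{ICALP}, 2019. arXiv:1811.07464.

\bibitem[Gab98]{Gab98} H.~N.~Gabow. Algorithms for graphic polymatroids and parametric $\bar s$-sets. \emph{J. Algorithms}, 26:48--86, 1998.

\bibitem[GW92]{GW92} H.~N.~Gabow and H.~H.~Westermann. Forests, frames, and games: algorithms for matroid sums and applications. \emph{Algorithmica}, 7:465--497, 1992.

\bibitem[GGT89]{GGT89} G.~Gallo, M.~D.~Grigoriadis, and R.~E.~Tarjan. A fast parametric maximum flow algorithm and applications. \emph{SIAM J. Comput.}, 18:30--55, 1989.

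\bibitem[Hak65]{Hak65} S.~L.~Hakimi. On the degrees of the vertices of a directed graph. \emph{J. Franklin Inst.}, 279:290--308, 1965.

\bibitem[HLVZ23]{HLVZ23} M.~Henzinger, P.~Liu, J.~Vondr\'ak, and D.~W.~Zheng. Faster submodular maximization for several classes of matroids. In \emph{ICALP}, 2023. arXiv:2305.00122.

\bibitem[LS08]{LS08} A.~Lee and I.~Streinu. Pebble game algorithms and sparse graphs. \emph{Discrete Math.}, 308:1425--1437, 2008.

\bibitem[LW26]{LW26} J.~Li and A.~Wice. Maximum flow without the outer IPM. arXiv:2608.17384, 2026.

\bibitem[Lor79]{Lor79} M.~Lorea. On matroidal families. \emph{Discrete Math.}, 28:103--106, 1979.

\bibitem[Mos25]{Mos25} R.~Mosenzon. Almost-optimal approximation algorithms for global minimum cut in directed graphs. arXiv preprint, 2025.

\bibitem[NW64]{NW64} C.~St.~J.~A.~Nash-Williams. Decomposition of finite graphs into forests. \emph{J. London Math. Soc.}, 39:12, 1964.

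\bibitem[Qua24]{Qua24} K.~Quanrud. Faster exact and approximation algorithms for packing and covering matroids via push-relabel. In \emph{SODA}, 2024.

\bibitem[Qua25]{Qua25} K.~Quanrud. Approximating directed connectivity in almost-linear time. arXiv preprint, 2025.

\bibitem[RT85]{RT85} J.~Roskind and R.~E.~Tarjan. A note on finding minimum-cost edge-disjoint spanning trees. \emph{Math. Oper. Res.}, 10:701--708, 1985.

\bibitem[Ter26]{Ter26} T.~Terao. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.

\bibitem[Wil96]{Wil96} D.~B.~Wilson. Generating random spanning trees more quickly than the cover time. In \emph{STOC}, 1996.
\end{thebibliography}

\end{document}
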